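# Honest Confidence Intervals under Non-ignorability with One Known Parent of the Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Shanmugam and Ahuja showed that one known parent of the treatment turns the back-door criterion into an invariance test across synthetic environments. Their guarantee concerns the population distribution and rests on faithfulness, which is too weak to make any uniformly valid confidence interval shrink. We determine what invariance can prove from a finite sample. We replace faithfulness by a small, unobserved, random perturbation of the known edge, with one number per environment. An adversary chooses everything else: the graph, the hidden confounders, all mechanisms, and any direct effect of the parent on the outcome. We construct an interval for the average treatment effect whose coverage, over the perturbation and the sample, holds in every such model. It shrinks whenever a candidate adjustment set is valid, and it can be wrapped around any learning algorithm.

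We also characterize the shortest possible length of such an interval. It is of order $n^{-1/2}$ if the perturbation acts on the probability scale, and $n^{-1/4+o(1)}$ on the probit scale. On the logit scale the exponent of $n$ depends on the confidence level. Finally, we find the cost of searching among $N$ candidates with $k$ environments. For large searches on the probability scale, the optimal length is of order $\log(N/\alpha)/(k\log n)$, where $1-\alpha$ is the coverage.

## 1 Introduction

Most observational studies estimate a treatment effect by adjusting for some features and then report a confidence interval. That interval accounts for sampling error. It does not account for the possibility that the adjustment is invalid. The Pearlian framework excludes this possibility by assuming a known graph, and the potential outcomes framework by assuming ignorability.

Entner et al. (2013) and Shah et al. (2022) showed that the data can help. In the formulation of Shah et al., an expert names one parent of the treatment, and this parent is used to split the data into environments. A set of other features satisfies the back-door criterion exactly when the law of the outcome, given that set and the treatment, is the same in all environments.

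The step from invariance to validity uses faithfulness, which forbids exact cancellations but allows arbitrarily close ones. A badly confounded model can therefore pass the test at any given sample size. This is the obstruction to uniform inference found by Robins et al. (2003). A search over many sets or representations makes it worse, since each candidate has another chance to pass by accident.

The usual defence of faithfulness is that cancellations are improbable when parameters have a density (Meek, 1995). This suggests our question: *if only the edge named by the expert is generic, how short can a confidence interval be while remaining valid under arbitrary hidden confounding?*

### 1.1 Our Contributions

We perturb the known edge independently in each environment and impose no faithfulness condition. We call an interval *honest* if it has the nominal coverage, over the perturbation and the sample, in every causal model.

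1. We bound the confounding bias of a predictor by its observable violation of invariance (Theorem 1). The bound does not involve the graph or the number of features.
2. We characterize the optimal honest length by a single modulus of the perturbation (Theorem 2).
3. We evaluate this modulus for the three standard binary-response links, and obtain three different rates (Theorem 3).
4. We find the trade-off between sample size, number of environments and size of the search (Theorem 4).
5. We give one algorithm that attains all our upper bounds and is honest for every learner, including invariant risk minimization (Theorem 5).

The lower bounds apply to all procedures, whether or not they test invariance.

### 1.2 Outline

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the main results, Section 5 gives the algorithm, and Section 6 discusses limitations. The proofs are in the Appendix.

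## 2 Related Work

### 2.1 Certifying an adjustment from data

Entner et al. (2013) gave independence conditions that imply the validity of an adjustment. Shah et al. (2022) proved the converse for a known parent and introduced synthetic environments. Huber and Kueck (2022) developed tests of a related condition. Bhattacharya and Nabi (2022) and Shah et al. (2023) gave certificates for front-door adjustment. These works show that an exact constraint implies identification. They do not bound the bias that remains when a test fails to reject the constraint.

### 2.2 Uniform inference and faithfulness

Uniform consistency can be restored by strong faithfulness (Zhang and Spirtes, 2003). That assumption can exclude most of the parameter space in large graphs (Uhler et al., 2013). The work closest to ours in aim is Silva and Evans (2016). They relax faithfulness in the rule of Entner et al. and compute bounds on the effect. For fixed relaxation parameters, their bounds generally keep a positive width as the sample grows. Our intervals shrink to a point for every fixed perturbation size when a candidate is valid.

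### 2.3 Invariance and independent mechanisms

Invariant causal prediction (Peters et al., 2016) gives confidence statements, assuming that some set of observed predictors is truly invariant. Invariant risk minimization, or IRM (Arjovsky et al., 2019), searches for an invariant representation. Our coverage does not require any invariant predictor to exist.

Karlsson and Krijthe (2025) use independence of mechanisms across environments to falsify ignorability. Kolesár et al. (2015) estimate effects from a growing number of invalid instruments whose direct effects are uncorrelated with their effects on the treatment. We allow these two effects to be related adversarially, apart from the small perturbation, and two environments suffice.

Several of our tools come from elsewhere. The model is a form of smoothed analysis (Spielman and Teng, 2004). Describing optimal lengths by a modulus follows Donoho (1994). Our logit and probit bounds adapt classical arguments on analytic continuation; see Trefethen (2020). The lower bound in Theorem 4 uses the symmetrization idea from arbitrarily varying channels (Csiszár and Narayan, 1988).

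## 3 Problem Formulation

**Notations.** Let $[k]=\{1,\dots,k\}$. The standard normal distribution function and density are $\Phi$ and $\phi$. The length of an interval $\mathcal C$ is $|\mathcal C|$.

### 3.1 Causal model and perturbed edge

Let $t\in\{0,1\}$ be the treatment and $y\in[0,1]$ the outcome. Let $w$ be the vector of all features and $x$ its observed part. These variables follow a causal model on an unknown directed acyclic graph (DAG). The hidden features may have any number, state spaces and children. We keep the structural assumptions of Shah et al. (2022).

**Assumption 1.** The only child of $t$ is $y$, and $y$ has no children. An observed parent $x_t$ of $t$ is known.

The *environment* $e\in[k]$, with $k\ge2$, is a fixed function of $x_t$. For simplicity the environments are equally likely, and we observe $n/k$ independent samples of $(x,t,y)$ from each. Write $\mu_s(w)=\mathbb E[y\mid w,t=s]$. The average treatment effect (ATE) is $\tau=\mathbb E[\mu_1(w)-\mu_0(w)]$.

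A *scheme* consists of a set $\mathcal A$ of scores, a probability law $\nu$, and a link $h(g,\theta)\in[0,1]$. The analyst knows the scheme.

**Assumption 2 (Perturbed edge).** The treatment mechanism is
$$\mathbb P(t=1\mid w)=h\big(g(w),\theta_e\big).$$
Here $g$ is an arbitrary $\mathcal A$-valued function of the parents of $t$, including $x_t$. The values $\theta_1,\dots,\theta_k$ are drawn once, independently from $\nu$, and are not observed.

A *base model* $\mathcal M$ consists of the DAG, the law of $w$, the outcome mechanism and $g$. It is fixed before $\theta=(\theta_1,\dots,\theta_k)$ is drawn, and is otherwise arbitrary. The ATE depends only on $\mathcal M$.

In our three main schemes, $\nu$ is uniform on $[-\sigma,\sigma]$, with $0<\sigma\le1/8$ and $M>0$.

| Scheme | $\mathcal A$ | $h(g,\theta)$ |
|---|---|---|
| linear | $[\sigma,1-\sigma]$ | $g+\theta$ |
| probit | $[-M,M]$ | $\Phi(g+\theta)$ |
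| logit | $[-M,M]$ | $1/(1+\exp(-g-\theta))$ |

The link specifies the scale on which the perturbation acts. It imposes no functional form on $g$.

### 3.2 Honest intervals and their length

Throughout, $0<\alpha\le1/5$.

**Definition 1 (Honesty).** An interval $\mathcal C$ computed from the sample is *honest* if, for every base model,
$$\int \mathbb P_{\mathcal M,\theta}(\tau\in\mathcal C)\,d\nu^k(\theta)\ge1-\alpha .$$

This definition also has a reading for fixed $\theta$. Apply it with $\alpha^2$ in place of $\alpha$. By Markov's inequality, in every base model the coverage is then at least $1-\alpha$ for all $\theta$ outside a set of measure $\alpha$.

Suppose we have $N$ *candidates*, each a finite-valued set of observed features that excludes $x_t$. Fix an overlap constant $0<\eta\le1/16$.

**Definition 2 (Optimal length).** A pair $(\mathcal M,\theta)$ is *favourable* if some candidate $z$ satisfies the back-door criterion and $\mathbb P(z=v,t=s\mid e)\ge\eta$ for all $v,s,e$. The optimal length $L^*$ is the infimum of all $\ell$ for which some honest interval satisfies $\mathbb P_{\mathcal M,\theta}(|\mathcal C|\le\ell)\ge3/4$ at every favourable pair.

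Our upper bounds on $L^*$ hold for every list of $N$ candidates. Our lower bounds are proved for the simplest list: the observed features are $e$ and $N$ binary features, and each binary feature is a candidate.

## 4 Main Results

**Defect and bias.** A *predictor* is a function $f(t,x)$ with values in $[0,1]$. In environment $e$, define its predicted effect, its *bias* and its *defect* by
$$\tau_e(f)=\mathbb E[f(1,x)-f(0,x)\mid e],\qquad b_e(f)=\mathbb E[\mu_1-\mu_0\mid e]-\tau_e(f),$$
$$\Delta_e(f)=\sum_{s\in\{0,1\}}\Big|\mathbb E\big[(y-f(t,x))\,\mathbb 1\{t=s\}\mid e\big]\Big| .$$
The defect can be estimated by two sample means. The bias involves hidden variables.

If $z$ excludes $x_t$ and satisfies the back-door criterion, then $y\perp e\mid z,t$ (Shah et al., 2022, Theorem 2). The predictor $\mathbb E[y\mid t,z]$ then has zero defect in every environment.

**Definition 3 (Modulus).** For $\varepsilon\ge0$ and $a\in(0,1]$, let $\omega(\varepsilon,a)$ be the supremum of $|\mathbb E[r_1-r_0]|$ over all laws of $(g,r_0,r_1)$ on $\mathcal A\times[-1,1]^2$ such that
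$$\nu\Big\{\theta:\ \big|\mathbb E[r_1h(g,\theta)]\big|+\big|\mathbb E[r_0(1-h(g,\theta))]\big|\le\varepsilon\Big\}\ge a. \tag{1}$$
For $j$ environments, let
$$\Omega_j(\varepsilon,a)=\sup\Big\{\sum_{i=1}^j\omega(\varepsilon,a_i):\ a_i\in(0,1],\ \prod_{i=1}^j a_i\ge a\Big\}.$$

Thus $\omega(\varepsilon,a)$ is the largest bias that can produce a defect of at most $\varepsilon$ with probability $a$. It is nondecreasing in $\varepsilon$ and nonincreasing in $a$. In particular $\Omega_j\le j\omega$.

**Approximate invariance implies approximate validity.** The first result replaces the faithfulness step by an inequality. It is proved in Appendix A.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix a set $B$ of environments and $N$ predictors chosen independently of $(\theta_e)_{e\in B}$. With probability at least $1-Na$, each of these predictors satisfies*
$$\sum_{e\in B}|b_e(f)|\le\Omega_{|B|}\Big(\max_{e\in B}\Delta_e(f),\,a\Big).$$

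**An illustrative example.** In the linear scheme, the two expectations in (1) add up to a constant plus $\theta\,\mathbb E[r_1-r_0]$. Hence
$$\omega(\varepsilon,a)\le\min\{2,\ \varepsilon/(\sigma a)\}. \tag{2}$$
To see what this controls, take a hidden uniform sign $u$, a binary outcome, $0<b\le 1/6$, and
$$g=\tfrac12+\tfrac u4,\qquad \mu_0=\tfrac12,\qquad \mu_1=\tfrac12+b(1-2u).$$
At $\theta=0$ the empty set passes the invariance test exactly and reports no effect, although $\tau=b$. After the perturbation, the predictor $f\equiv1/2$ has defect $b|\theta_e|$. The adversary cannot cancel this, because it chooses the model before $\theta$ is drawn.

**The optimal length.** Put
$$\varepsilon_n=\sqrt{2k\log(12Nk/\alpha)/n},$$
and let $C_\eta\ge1$ denote constants that depend only on $\eta$. The next theorem, proved in Appendix C, shows that the modulus governs every honest procedure.

**Theorem 2.** *For every scheme with $2\eta\le h\le1-2\eta$,*
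$$\frac1{2k}\,\omega\Big(\tfrac12\sqrt{\eta k/n},\ 5\alpha\Big)\ \le\ L^*\ \le\ 4\,\omega\Big(C_\eta\varepsilon_n,\ \frac{\alpha}{4N}\Big).$$

**Three links, three rates.** For the logit scheme define
$$\Gamma=\exp(M),\qquad v_*=\sqrt{\frac{\exp(\sigma)+\Gamma}{\exp(\sigma)+1/\Gamma}},\qquad \kappa=\log\frac{\Gamma+v_*}{\Gamma-v_*}.$$
For example, $\kappa\approx\log2$ when the base propensities lie in $[0.1,0.9]$ and $\sigma$ is small. The following is proved in Appendix E.

**Theorem 3.** *Fix $k,N,\alpha,\sigma,M$ and a sufficiently small $\eta$, and let $n\to\infty$.*

*(a) In the linear scheme, $L^*\asymp n^{-1/2}$.*

*(b) In the probit scheme, $L^*=n^{-1/4+o(1)}$.*

*(c) In the logit scheme, for each $\kappa'\in(0,\kappa)$ there is a constant $C=C(\kappa',M,\sigma)$ such that*
$$n^{-\kappa/(2\log(1/\alpha)-C)}\ \lesssim\ L^*\ \lesssim\ n^{-\kappa'/(2\log(N/\alpha)+C)} .$$
*The upper bound holds for every $\alpha$, and the lower bound for $\alpha<\exp(-C)$.*

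**Remark 1.** In the logit scheme a polynomial rate is attainable at every confidence level. The best exponent is $(\kappa+o(1))/(2\log(1/\alpha))$ as $\alpha\to0$, so higher confidence costs a power of $n$. The reason for the contrast with probit is that the logistic function has complex poles, while $\Phi$ has none.

**The cost of searching.** Define
$$\Psi(\delta)=\max_{1\le j\le k}\ \frac jk\,\min\big\{1,\ \delta\,(N/\alpha)^{1/j}\big\}.$$
The $j$-th term corresponds to an adversary who confounds $j$ environments and needs some candidate to pass in all of them by chance. The next two results are proved in Appendix D.

**Theorem 4.** *In the linear scheme, for all $n,k,N,\alpha,\sigma$,*
$$\frac1{320}\,\Psi\Big(\frac1{\sigma\sqrt n}\Big)\ \le\ L^*\ \le\ C_\eta\,\Psi\Big(\frac{\varepsilon_n}\sigma\Big).$$

**Corollary 1.** *Consider the linear scheme.*

*(a) For fixed $k$, the length $L^*$ is of order $\min\{1,\,N/(\alpha\sigma\sqrt n)\}$, up to a factor $\sqrt{\log(N/\alpha)}$.*

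*(b) Suppose that $N/\alpha\ge\sqrt n$, and that $k$, $1/\sigma$ and $\log(N/\alpha)$ are at most $n^{1/10}$. Then, for large $n$ and with constants depending only on $\eta$,*
$$L^*\asymp\min\Big\{1,\ \frac{\log(N/\alpha)}{k\log n}\Big\}.$$

So with a fixed number of environments, the length grows linearly in $N$ until it becomes of constant order. With many environments, even an exponentially large search is possible at polynomial sample size. Letting $\sigma\to0$ in Theorem 4 gives $L^*\ge1/320$, which recovers the phenomenon of Robins et al. (2003).

**Remark 2 (Random probability tables).** Suppose that $x_t=e$ and the other parents of $t$ have at most $Q$ configurations. Let the treatment probabilities in the table be independent, with densities at most $D$. This quantifies the hypothesis of Meek (1995) for a single table.

A linear combination of such variables with coefficient vector $c$ has density at most $\sqrt2D/\|c\|_2$ (Rudelson and Vershynin, 2015). In the sum of the two expectations in (1), the coefficients add up to the bias, so $\|c\|_2\ge|\mathbb E[r_1-r_0]|/\sqrt Q$. Hence (2), and with it the upper bound of Theorem 4, holds with $1/\sigma=2D\sqrt{2Q}$.

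**Connections to instrumental variables.** The parent $x_t$ need not be an instrument. It may affect $y$ directly and share hidden causes with it. The perturbation is exogenous, but it is unobserved, takes only $k$ values, and cannot be separated from the dependence of $g$ on $x_t$. Its role is to make accidental invariance improbable.

## 5 Algorithms

The algorithm holds out whole environments. A predictor learned on the remaining environments is independent of the held-out perturbations, so Theorem 1 applies to it.

> **Algorithm 1: Honest interval for the ATE**
>
> **Input:** the sample, a level $\alpha$, a partition $\mathcal B$ of $[k]$ into folds, and a learner that returns at most $N$ predictors.
>
> For each fold $B\in\mathcal B$:
> 1. Run the learner on the data from the environments outside $B$.
> 2. For each returned $f$ and each $e\in B$, compute the sample versions $\hat\Delta_e(f)$ and $\hat\tau_e(f)$.
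> 3. Let $f_B$ minimize $\max_{e\in B}\hat\Delta_e(f)$, and let $D_B$ be the minimum.
>
> **Output:** $\mathcal C=[\hat\tau-R,\hat\tau+R]\cap[-1,1]$, where $a=\alpha/(2N|\mathcal B|)$ and
> $$\hat\tau=\frac1k\sum_{B}\sum_{e\in B}\hat\tau_e(f_B),\qquad R=\varepsilon_n+\frac1k\sum_B\Omega_{|B|}(D_B+2\varepsilon_n,\,a).$$

Replacing $\omega$ by an upper bound, such as (2), preserves honesty. The following is proved in Appendix B.

**Theorem 5.** *Under Assumptions 1 and 2, Algorithm 1 is honest for every learner. Let $\rho_B$ be the smallest value of $\max_{e\in B}\Delta_e(f)$ among the predictors returned for fold $B$. For every $(\mathcal M,\theta)$, with probability at least $1-\alpha/2$,*
$$|\mathcal C|\le2\varepsilon_n+\frac2k\sum_B\Omega_{|B|}(\rho_B+4\varepsilon_n,\,a).$$

### 5.1 Subset search

Use two folds, of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. For each candidate $z$, the learner returns the sample mean of $y$ in each cell of $(t,z)$, and $1/2$ in empty cells. This attains the upper bounds of Theorems 2, 3 and 4. It needs no conditional independence test.

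### 5.2 Learned representations

The learner may instead return a single predictor, fitted by IRM or any other method to features of any dimension. With two folds in the linear scheme, an honest interval is
$$\hat\tau\ \pm\ \Big(\varepsilon_n+\frac{4\,(\max_BD_B+2\varepsilon_n)}{\alpha\sigma}\Big).$$
Suppose the predictor has mean absolute distance at most $\rho$ from the regression on a back-door set excluding $x_t$, in each held-out environment. Then the length is $O((\rho+\varepsilon_n)/(\alpha\sigma))$. A learner that fails produces a long interval but does not lose coverage.

## 6 Conclusion and Discussion

A random perturbation of one known edge is enough to turn invariance into an honest confidence interval under arbitrary hidden confounding. The shortest such interval is described by the modulus $\omega$, and it is attained by validating predictors on held-out environments.

**Assumption 2.** The scheme is an input, and Theorem 3 shows that its choice matters. The size $\sigma$ can be treated as a sensitivity parameter: one can report how small it must be before the interval includes zero. Using more environments strengthens the assumption, since each needs its own independent perturbation.

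**What remains open.** For the logit scheme we determine the optimal exponent only to leading order as $\alpha\to0$. Outside the regimes of Corollary 1, the bounds of Theorem 4 can differ by a factor of order $\sqrt{k\log(Nk/\alpha)}$. Particular lists of candidates may be easier than the list used in our lower bounds. We have not optimized constants or run experiments.

# Appendix

**Organization.** The proofs appear in the order in which they are needed. Appendices A and B prove Theorems 1 and 5. Appendix C proves Theorem 2. Appendix D proves Theorem 4 and Corollary 1. Appendix E proves Theorem 3.

## A Proof of Theorem 1

Condition on the predictors and fix one of them, $f$. Put $r_s=\mu_s(w)-f(s,x)\in[-1,1]$. By Assumption 1, the law of $(g,r_0,r_1)$ given $e$ does not depend on $\theta$. Conditioning on $w$ gives
$$b_e(f)=\mathbb E[r_1-r_0\mid e],$$
$$\Delta_e(f)=\big|\mathbb E[r_1h(g,\theta_e)\mid e]\big|+\big|\mathbb E[r_0(1-h(g,\theta_e))\mid e]\big|.$$
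So $b_e(f)$ is a constant, and $\Delta_e(f)$ is a function of $\theta_e$ alone.

Let $H_e$ be the distribution function of $\Delta_e(f)$. By Definition 3,
$$|b_e(f)|\le\omega(\varepsilon,H_e(\varepsilon))\quad\text{whenever }H_e(\varepsilon)>0. \tag{3}$$
By independence, $D=\max_{e\in B}\Delta_e(f)$ has distribution function $H=\prod_{e\in B}H_e$. As for any real random variable, $\mathbb P(H(D)<a)\le a$.

On the complementary event, $\prod_eH_e(D)\ge a$. Summing (3) with $\varepsilon=D$ then gives $\sum_e|b_e(f)|\le\Omega_{|B|}(D,a)$. A union bound over the predictors completes the proof. ∎

## B Proof of Theorem 5

**Sampling error.** For each environment and each predictor evaluated on it, the algorithm computes three means of $n/k$ variables in $[-1,1]$. These variables are independent given $\theta$ and the learner's output for that fold.

By Hoeffding's inequality, each mean is more than $\varepsilon_n$ from its expectation with probability at most $\alpha/(6Nk)$. There are at most $3Nk$ means. So for every $\theta$, with probability at least $1-\alpha/2$,
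$$|\hat\tau_e(f)-\tau_e(f)|\le\varepsilon_n,\qquad|\hat\Delta_e(f)-\Delta_e(f)|\le2\varepsilon_n \tag{4}$$
for all pairs $(e,f)$ that are evaluated. On this event $D_B\le\rho_B+2\varepsilon_n$, which gives the length bound.

**Coverage.** The data outside $B$ are independent of $(\theta_e)_{e\in B}$. So the conclusion of Theorem 1 holds in all folds with probability at least $1-|\mathcal B|Na=1-\alpha/2$.

Suppose that it holds and that (4) holds. Then $\max_{e\in B}\Delta_e(f_B)\le D_B+2\varepsilon_n$ for each $B$. Since
$$\tau=\frac1k\sum_B\sum_{e\in B}\big(\tau_e(f_B)+b_e(f_B)\big),$$
we obtain $|\tau-\hat\tau|\le R$. ∎

## C Proof of Theorem 2

### C.1 Upper bound

Take a favourable pair, with back-door candidate $z$. We first recall why $y\perp e\mid z,t$, in a form that covers arbitrary hidden variables.

Delete the edge $t\to y$, and form the moral graph of the ancestors of $\{t,y\}\cup z$. The back-door criterion says that $z$ separates $t$ from $y$ in this graph. The vertex $x_t\notin z$ is adjacent to $t$, so $z$ also separates $x_t$ from $y$. Restoring $t\to y$ adds only edges incident to $t$. Hence $z\cup\{t\}$ d-separates $x_t$ from $y$ in the original DAG.

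Let $m(t,z)=\mathbb E[y\mid t,z]$, and run the algorithm of Section 5.1. Each training set has at least $n/3$ samples, and $(t,z)$ has at most $1/\eta$ cells. In every environment, the indicator of a cell has mean at least $\eta$, and its product with $y-m$ has mean zero.

By Hoeffding's inequality, with probability at least $7/8$ every cell mean in both training sets is within $C_\eta/\sqrt n$ of $m$. In that case $\rho_B\le C_\eta/\sqrt n$ for both folds. Since $1/8+\alpha/2<1/4$, Theorem 5 gives, for every scheme,
$$L^*\le2\varepsilon_n+\frac2k\sum_B\Omega_{|B|}\Big(C_\eta\varepsilon_n,\frac\alpha{4N}\Big). \tag{5}$$
Taking $r_1$ constant and $r_0=0$ shows that $\omega(\varepsilon,a)\ge\min\{\varepsilon,1\}$. Together with $\Omega_j\le j\omega$ and $L^*\le2$, this turns (5) into the stated bound.

### C.2 Lower bound

Let $\varepsilon=\frac12\sqrt{\eta k/n}$. Take any law of $(g,r_0,r_1)$ that satisfies (1) with $a=5\alpha$, and let $S$ be the set in (1).

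We build two base models. In both, $(g,r_0,r_1)$ is a hidden feature with this law, the $N$ candidates are independent fair coins, and $y$ is binary.

- In $\mathcal M_0$, the outcome is a fair coin. Its ATE is $0$, and every pair $(\mathcal M_0,\theta)$ is favourable.
- In $\mathcal M_1$, we set $\mu_s=(1+r_s)/2$ in environment 1 and $\mu_s=1/2$ elsewhere. Its ATE is $\tau'=\mathbb E[r_1-r_0]/(2k)$.

Suppose $\theta_1\in S$, and let $d_1,d_0$ be the two expectations in (1). The $\chi^2$ divergence of $\mathcal M_1$ from $\mathcal M_0$, for one sample from environment 1, is
$$\sum_s\frac{d_s^2}{\mathbb P(t=s\mid e=1)}\le\frac{\varepsilon^2}{2\eta}.$$
The Kullback–Leibler divergence of the whole sample is therefore at most $n\varepsilon^2/(2\eta k)=1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Suppose $L^*<|\tau'|$. Then some honest $\mathcal C$ contains both $0$ and $\tau'$ with probability at most $1/4$ under every $(\mathcal M_0,\theta)$. For $\theta_1\in S$ it follows that
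$$\mathbb P_{\mathcal M_0,\theta}(0\notin\mathcal C)+\mathbb P_{\mathcal M_1,\theta}(\tau'\notin\mathcal C)\ge\tfrac12 .$$
Integrating over $\theta$ gives $2\alpha\ge5\alpha/2$, a contradiction. So $L^*\ge|\tau'|$, and we take the supremum over laws. ∎

## D Proof of Theorem 4 and Corollary 1

### D.1 Upper bound

Put $a=\alpha/(4N)$ and $\delta=C_\eta\varepsilon_n/\sigma$, with the constant from (5). Since $\Psi(c\delta')\le c\Psi(\delta')$ for $c\ge1$, it suffices to show $L^*\le38\Psi(\delta)$. This is immediate if $\delta\ge1$, so assume $\delta<1$.

By (2), $\Omega_k(C_\eta\varepsilon_n,a)$ is at most the maximum of $\sum_{i=1}^k\delta\exp(\lambda_i)$ over the polytope
$$0\le\lambda_i\le\log(2/\delta),\qquad\sum_i\lambda_i\le\log(1/a).$$
This function is convex, so the maximum is attained at a vertex. At a vertex, some number $j$ of coordinates equal $\log(2/\delta)$, and at most one other is nonzero. Hence
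$$\Omega_k(C_\eta\varepsilon_n,a)\le k\delta+\min\{2,\delta/a\}+2j .$$
The first term is at most $k\Psi(\delta)$, and the second is at most $4k\Psi(\delta)$.

If $j\ge1$, then $\delta a^{-1/j}\ge2$, so $\delta(N/\alpha)^{1/j}\ge1/2$ and $2j\le4k\Psi(\delta)$. Thus $\Omega_{|B|}\le\Omega_k\le9k\Psi(\delta)$ for both folds. Since also $\varepsilon_n\le\delta\le\Psi(\delta)$, inequality (5) gives $L^*\le38\Psi(\delta)$.

### D.2 Lower bound

Fix $j\in[k]$ and set
$$K=\Big\lfloor\big(N/(5\alpha)\big)^{1/j}\Big\rfloor\ge1,\qquad b=\frac1{32}\min\Big\{1,\frac K{\sigma\sqrt n}\Big\}.$$
Since $K\ge(N/\alpha)^{1/j}/10$, it suffices to prove $L^*\ge jb/k$. We construct two random base models that generate the same law of the data but have different effects.

**Step 1: the two models.** The adversary draws $\theta'_1,\dots,\theta'_k$ independently from $\nu$. Let $u$ and $s$ be independent hidden uniform signs, independent of $e$. The outcome is binary, and
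$$g=\tfrac12+\theta'_e+\tfrac u4,\qquad\mu_0=\tfrac12,\qquad\mu_1=\tfrac12+\tfrac s8+r .$$
Here $r=0$ for $e>j$. For $e\le j$,
$$r=b\big(1-(2+4\theta'_e)u\big)\ \text{ in model I},\qquad r=4b\,\theta'_eu\ \text{ in model II}.$$
Both are legitimate base models, since $g\in[1/8,7/8]$ and $|r|\le1/8$. For every $\theta'$, the ATE is $jb/k$ in model I and $0$ in model II.

Let $p_e=\frac12+\theta_e+\theta'_e\in[\frac14,\frac34]$ be the treatment rate, and let $d_e=\mathbb E[r\mid t=1,e]$. For $e\le j$, direct calculation gives
$$d_e=b\theta_e/p_e\ \text{ in model I},\qquad d_e=b\theta'_e/p_e\ \text{ in model II}.$$
Exchanging $\theta$ and $\theta'$ shows that the pair of vectors $(p,d)$ has the same law in both models.

**Step 2: the candidates.** The vector $(d_1,\dots,d_j)$ lies in $[-4b\sigma,4b\sigma]^j$. Cut this cube into $K^j$ equal boxes. Each has half-width $4b\sigma/K\le1/(8\sqrt n)$.

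Let $d^{(1)},\dots,d^{(N)}$ be the centres of the $N$ most probable boxes, with repetitions if $K^j<N$. Set $d^{(i)}_e=0$ for $e>j$. The event $\mathcal E$ that $d$ lies in one of these boxes has probability at least $\min\{1,N/K^j\}\ge5\alpha$.

Put $\lambda_{ie}=16d^{(i)}_e\in[-\frac14,\frac14]$. Let the observed signs $x_1,\dots,x_N$ be independent given $(s,e)$ and independent of $u$, with
$$\mathbb P(x_i\mid s,e)=\tfrac12\Big(1+\lambda_{ie}x_i+\tfrac12(1-\lambda_{ie}^2)\,s\,x_i\Big).$$
Then $\mathbb E[x_i\mid e]=\lambda_{ie}$ and $\mathbb E[s\mid x_i,e]=(x_i-\lambda_{ie})/2$.

In both models the observed law is the same function $Q_{p,d}$ of $(p,d)$. Given $e$, the treatment is Bernoulli$(p_e)$ and independent of $x$. The outcome has mean $1/2$ if $t=0$, and mean $\frac12+\frac18\mathbb E[s\mid x,e]+d_e$ if $t=1$.

Consequently the sample has the same marginal law in both models. An honest interval must cover both effects, so under this law
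$$\mathbb P\big(|\mathcal C|<jb/k\big)\le2\alpha. \tag{6}$$

**Step 3: each centre is favourable.** Under $Q_{p,d^{(i)}}$ we have $\mathbb E[y\mid t=1,x_i,e]=\frac12+\frac{x_i}{16}$. The following model, with $\theta=0$, generates this law.

- Draw $x_i$ given $e$ as above, and let $g=p_e$.
- Let $U$ be hidden and uniform on $[0,1]$, and put $Y=\mathbb 1\{U\le\frac12+\frac{x_i}{16}\}$.
- Let $y=Y$ if $t=1$, and let $y$ be an independent fair coin if $t=0$.
- Draw the other observed features from their $Q_{p,d^{(i)}}$-conditional law given $e$, $x_i$, $t=1$ and outcome $Y$.

The treated units have the correct joint law by construction. The untreated units do too, because $x\perp t\mid e$.

The features in the last step are generated from $(e,x_i,U)$, so Assumption 1 holds. None of them is an ancestor of $x_i$, $t$ or $y$, so every back-door path through them is blocked at a collider. The only other back-door path is $t\leftarrow e\to x_i\to y$. Thus $\{x_i\}$ satisfies the back-door criterion. Its cells have probability at least $\frac38\cdot\frac14>\eta$, so the pair is favourable.

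**Step 4: conclusion.** On $\mathcal E$, some $i$ satisfies $\|d-d^{(i)}\|_\infty\le1/(8\sqrt n)$. All outcome means lie in $[\frac14,\frac34]$. So the Kullback–Leibler divergence between samples from $Q_{p,d}$ and $Q_{p,d^{(i)}}$ is at most $n\cdot\frac{16}3\cdot\frac1{64n}=\frac1{12}$. Their total variation distance is below $1/4$.

Suppose $L^*<jb/k$. By Step 3, some honest interval then has length below $jb/k$ with probability at least $1/2$ under every $Q_{p,d}$ with $d$ in one of the chosen boxes. Its overall probability of being this short is at least $5\alpha/2$, which contradicts (6). ∎

### D.3 Proof of Corollary 1

Part (a) follows from Theorem 4 and the inequalities
$$\tfrac1k\min\{1,\delta N/\alpha\}\le\Psi(\delta)\le\min\{1,\delta N/\alpha\}.$$

For (b), put $\Lambda=\log(N/\alpha)/\log n\ge1/2$. For the lower bound take $j=\min\{k,\lfloor2\Lambda\rfloor\}$. Then $(N/\alpha)^{1/j}\ge\sqrt n$, so $\Psi(1/(\sigma\sqrt n))\ge j/k\ge\min\{1,\Lambda/k\}$.

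For the upper bound, note that $\varepsilon_n/\sigma\le n^{-1/4}$ for large $n$. The terms of $\Psi(n^{-1/4})$ with $j\le8\Lambda$ are at most $8\Lambda/k$. The others are at most $n^{-1/8}\le1/k\le2\Lambda/k$. Finally, $\Psi\le1$. ∎

## E Proof of Theorem 3

Part (a) follows from Corollary 1(a). For (b) and (c), Theorem 2 reduces the problem to estimating $\omega(\varepsilon,a)$ as $\varepsilon\to0$.

Both links satisfy $1-h(g,\theta)=h(-g,-\theta)$, and both $\mathcal A$ and $\nu$ are symmetric. So, up to a factor 2, $\omega(\varepsilon,a)$ is the supremum of $|\mathbb E r|$ over laws of $(g,r)$ with $|r|\le1$ for which
$$F(\theta)=\mathbb E[r\,h(g,\theta)]$$
satisfies $|F|\le\varepsilon$ on a set $S$ with $\nu(S)\ge a$. Note that $F(-\infty)=0$ and $F(+\infty)=\mathbb Er$.

### E.1 Propagation of smallness

We use the following variant of a classical estimate.

**Lemma 1.** *Let $f$ be holomorphic on the unit disc with $|f|\le1$, and let $0<q<q'<1$. Let $\lambda$ be a probability measure on a line segment inside $\{|\zeta|\le q\}$, with density at most $D$. If $|f|\le\varepsilon\le1$ holds $\lambda$-almost everywhere, then*
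$$|f(0)|\le\varepsilon^{1/A},\qquad A=\max\Big\{\frac{1+\log(4D)}{\log(1/q')},\ \frac{q'+q}{q'-q}\Big\}.$$

*Proof.* Assume $f(0)\ne0$. Let $z_1,\dots,z_m$ be the zeros of $f$ in $\{|\zeta|\le q'\}$, with multiplicity, and write
$$f(\zeta)=f_1(\zeta)\prod_i\frac{\zeta-z_i}{1-\bar z_i\zeta}.$$
The maximum principle gives $|f_1|\le1$. So $-\log|f_1|$ is nonnegative and harmonic on $\{|\zeta|<q'\}$. By Harnack's inequality, its $\lambda$-average is at most $A$ times its value at $0$.

The same holds for each remaining factor, because
$$\int\log\Big|\frac{1-\bar z_i\zeta}{\zeta-z_i}\Big|\,d\lambda\le\int\log\frac2{|\zeta-z_i|}\,d\lambda\le1+\log(4D)\le A\log\frac1{|z_i|}.$$
For the middle inequality, the extreme case is the uniform law on a segment of length $1/D$ centred at $z_i$. Summing over the factors gives $\log(1/\varepsilon)\le A\log(1/|f(0)|)$. ∎

### E.2 The probit link

We show that $\omega(\varepsilon,a)=\varepsilon^{1/2+o(1)}$ for every fixed $a$. Constants here may depend on $a,M,\sigma$ and the chosen exponents, but not on the law of $(g,r)$.

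**Upper bound.** The function $F$ is entire. For $R>0$, it is bounded on $\{|z|\le R+2\}$ by a constant $C_R\ge1$.

Fix $|z_0|\le2$ and a large $R$. Apply Lemma 1 to $F(z_0+R\zeta)/C_R$ and the image of $\nu(\cdot\mid S)$, with
$$q=(2+\sigma)/R,\qquad q'=q\log R,\qquad D=R/(2\sigma a).$$
Then $A\to1$ as $R\to\infty$. So for every $\beta\in(0,1)$ we have $|F|\le C\varepsilon^\beta$ on $\{|z|\le2\}$.

Now consider
$$\exp(z^2/2)\,F'(z)=\mathbb E[r\,\phi(g)\exp(-gz)]=\sum_{m\ge0}c_mz^m .$$
Cauchy's estimates give $|c_m|\le C\varepsilon^\beta$, and the middle expression gives $|c_m|\le M^m/m!$. A standard normal variable $Z$ satisfies $|\mathbb EZ^m|\le\sqrt{m!}$. Hence, for every $\gamma\in(0,1/2)$,
$$|\mathbb Er|=\Big|\int_{\mathbb R}F'\Big|\le\sqrt{2\pi}\sum_m|c_m|\sqrt{m!}\le C\varepsilon^{\beta\gamma}\sum_m\frac{M^{m(1-\gamma)}}{(m!)^{1/2-\gamma}} .$$
The last series converges, and $\beta\gamma$ can be taken arbitrarily close to $1/2$.

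**Lower bound.** Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and put
$$g=-\frac Mm\sum_i\xi_i,\qquad r=\frac{\phi(M)}{\phi(g)}\prod_i\xi_i .$$
Then $|r|\le1$, and the corresponding function $F_m$ satisfies
$$F_m'(\theta)=\phi(M)\exp(-\theta^2/2)\sinh^m(M\theta/m).$$
Let $I_m=\int_0^\infty F_m'$. By parity, $F_m(0)=(-1)^mI_m$ and $F_m(+\infty)=(1+(-1)^m)I_m$. Restricting the integral to $[\sqrt m,\sqrt m+1]$ gives $I_m\ge m^{-m/2}\exp(-Cm)$.

Mix the laws for $m$ and $m+1$, with weights proportional to $I_{m+1}$ and $I_m$ respectively. The mixture has $F(0)=0$ and
$$\mathbb Er=\frac{2I_mI_{m+1}}{I_m+I_{m+1}}\ge m^{-m/2}\exp(-C'm).$$
On $[-\sigma,\sigma]$ we have $|F'|\le m^{-m}\exp(C'm)$, so the same bound holds for $|F|$. Choose the smallest $m$ for which this bound is at most $\varepsilon$. Then $m\log m\sim\log(1/\varepsilon)$, and $\omega(\varepsilon,1)\ge\varepsilon^{1/2+o(1)}$. This proves (b).

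### E.3 The logit link

Put $\rho=\exp(-\theta)$ and $c=\exp(g)\in[1/\Gamma,\Gamma]$. As a function of $\rho$,
$$F=\mathbb E\Big[\frac{rc}{c+\rho}\Big].$$
This is holomorphic on the Riemann sphere minus the slit $J=[-\Gamma,-1/\Gamma]$, and it equals $\mathbb Er$ at $\rho=0$. The map
$$\zeta=\frac{\Gamma-v}{\Gamma+v},\qquad v=\sqrt{\frac{\rho+\Gamma}{\rho+1/\Gamma}},$$
sends the slit sphere conformally onto the unit disc. It sends $0$ to $0$ and $\infty$ to $\zeta_\infty=(\Gamma-1)/(\Gamma+1)$.

The range $\theta\in[-\sigma,\sigma]$ is mapped, with nonvanishing derivative, onto a subinterval of $(0,q]$. Here $q=\exp(-\kappa)$ is the image of $\theta=-\sigma$.

**Upper bound.** Given $\kappa'<\kappa$, put $q'=\exp(-\kappa')$ and choose $R<1$ with $q/R<q'$. On $\{|\zeta|\le R\}$ we have $|F|\le C_R$ for a constant $C_R\ge1$, uniformly in the law of $(g,r)$.

Apply Lemma 1 to $F/C_R$ in the variable $\zeta/R$. The image of $\nu(\cdot\mid S)$ has density at most $C/a$, so $A\le(\log(1/a)+C_1)/\kappa'$ for some $C_1=C_1(\kappa',M,\sigma)$. Hence, for $\varepsilon\le1$,
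$$\omega(\varepsilon,a)\le2C_R\,\varepsilon^{\kappa'/(\log(1/a)+C_1)}. \tag{7}$$

**Lower bound.** For an integer $m\ge1$, define
$$H(\rho)=(\zeta_\infty-\zeta)\Big(\frac{q-\zeta}{1-q\zeta}\Big)^m .$$
This function is holomorphic off $J$, bounded by 2, real for positive $\rho$, and zero at infinity. It extends continuously to each side of $J$. Shrinking the contour in Cauchy's formula onto $J$ gives
$$H(\rho)=\int_{1/\Gamma}^\Gamma\frac{\psi(c)}{c+\rho}\,dc,\qquad\psi(c)=-\frac1\pi\operatorname{Im}H(-c+i0),\qquad|\psi|\le1 .$$
Let $c$ be uniform on $[1/\Gamma,\Gamma]$, and put $r=\psi(c)/(\Gamma c)\in[-1,1]$. Then
$$F=\frac H{\Gamma^2-1},\qquad\mathbb Er=\frac{q^m}{(\Gamma+1)^2}.$$

The interval $S=[-\sigma,-\sigma+2\sigma a]$ has $\nu$-measure $a$. On it, $|(q-\zeta)/(1-q\zeta)|\le C_0a$ for a constant $C_0=C_0(M,\sigma)$, so $|F|\le C(C_0a)^m$. For $a\le1/(2C_0)$, choose the smallest $m$ that makes this at most $\varepsilon$. We obtain
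$$\omega(\varepsilon,a)\ \gtrsim\ \varepsilon^{\kappa/\log(1/(C_0a))}. \tag{8}$$
Substituting (7) and (8) into Theorem 2 proves (c). ∎
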